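\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\pair}[1]{\langle#1\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Drift estimation without compactness]
{Drift estimation for the sum of two fractional Brownian motions: a proof without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Mishura's results on the maximum likelihood estimator (MLE) of $\theta$ in the model
$$Z(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in[0,T],$$
with independent fractional Brownian motions. The integral equation behind the MLE has the operator $cI+AA^*$ with $c>0$, and $A$ is bounded by Minkowski's inequality. The proof works for all $\frac12<H_1<H_2<1$ and every $T>0$. It also gives the asymptotic variance in closed form, with a rate of convergence.
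\end{abstract}

\maketitle

\section{Introduction. Wiener integrals with respect to fBm}

Suppose that one observes a path of
$$Z(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in[0,T].$$
The fractional Brownian motions $B^{H_1}$ and $B^{H_2}$ are independent, the numbers $\frac12<H_1<H_2<1$ and $\sigma>0$ are known, and $\theta\in\R$ is to be estimated. Cai, Chigansky and Kleptsyna \cite{CCK} treated the case $H_1=\frac12$. Following them, Mishura \cite[Theorems 2.3--2.6]{M} expressed the MLE through the solution of an integral equation and found its distribution and asymptotics. She solved the equation by a Hilbert--Schmidt estimate, for $H_2-H_1>\frac14$ and $T$ outside a countable set. Mishura and Voronov \cite{MV} removed the first restriction by proving compactness in $C[0,T]$ with the help of hypergeometric functions. Mishura, Ralchenko and Shklyar \cite{MRS} used a different equation, which they solved for $H_1\le\frac34$, again by compactness. Its numerical solution is the subject of \cite{MRY}.

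We prove all four theorems of \cite{M} with none of these restrictions, and with the normalizing constants corrected (see Remark \ref{r:const}). We never estimate the kernel of the equation. It is enough to know that a Volterra factor $A$ of its operator is bounded, so compactness and the Fredholm alternative are not needed. The asymptotics come from the minimum variance property of the MLE and self-similarity. This replaces the perturbation argument and the fractional differentiation in \cite{M}.

We quote only the standard description of the Wiener integral with respect to fBm \cite[Section 5.1.3]{Nu}. Write $\pair{\cdot,\cdot}$ and $\|\cdot\|$ for the scalar product and norm of $L_2[0,T]$, and $\mathrm B$ for the beta function. Let $H\in(\frac12,1)$, $\alpha_H=H(2H-1)$ and $\beta_H=(\alpha_H/\mathrm B(H-\frac12,2-2H))^{1/2}$. For $f\in L_2[0,T]$,
\begin{equation}\label{norm}
\|f\|_H^2:=E\Big(\int_0^Tf\,dB^H\Big)^2=\alpha_H\int_0^T\!\!\int_0^Tf(t)f(s)|t-s|^{2H-2}ds\,dt\le C_{H,T}\|f\|^2 .
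\end{equation}
Moreover, there is a Wiener process $W$, measurable with respect to $B^H$, such that
\begin{equation}\label{transfer}
\begin{gathered}
\int_0^Tf\,dB^H=\int_0^TK_H^*f\,dW,\\
(K_H^*f)(s)=\beta_Hs^{1/2-H}\int_s^Tf(t)t^{H-1/2}(t-s)^{H-3/2}dt .
\end{gathered}
\end{equation}

Two known identities \cite{NVV} follow at once. Put $l_H(t,s)=(s(t-s))^{1/2-H}$ for $0<s<t$, and $l_H(t,s)=0$ otherwise. The function $l_H(t,\cdot)$ is square integrable, and its integral is $\mathcal B_Ht^{2-2H}$, where $\mathcal B_H=\mathrm B(\frac32-H,\frac32-H)$. For this function the last integral in \eqref{transfer} is a beta integral, and we obtain the Molchan martingale
\begin{equation}\label{molchan}
M^H(t):=\int_0^tl_H(t,s)\,dB^H(s)=\gamma_H\int_0^ts^{1/2-H}dW(s),
\end{equation}
where $\gamma_H=\beta_H\mathrm B(H-\frac12,\frac32-H)$. Next, $\int_0^ts^{1-2H}(t-s)^{H-3/2}ds=\alpha_H\beta_H^{-2}t^{1/2-H}$. Hence \eqref{transfer}, \eqref{molchan} and Fubini's theorem give
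\begin{equation}\label{repr}
\delta_H\,E\Big[M^H(T)\int_0^Tf\,dB^H\Big]=\int_0^Tf(t)\,dt,\qquad
\delta_H=\frac1{\alpha_H\mathrm B(H-\frac12,\frac32-H)} .
\end{equation}
In particular,
\begin{equation}\label{const}
E\,M^H(1)^2=\frac{\gamma_H^2}{2-2H}=\frac{\mathcal B_H}{\delta_H}.
\end{equation}

Section 2 contains the construction of the MLE and its properties. In Section 3 we check that our value of the asymptotic variance agrees with its description in \cite{M} by an equation of the first kind.

\section{Main problem}

Let $P_\theta$ be the probability measure corresponding to the drift $\theta$, and let $\F_T=\sigma\{Z(t),\,t\le T\}$. The likelihood $L_T(\theta)$ is the density of $P_\theta$ with respect to $P_0$ on $\F_T$. Unless stated otherwise we work under $P_0$, where $Z=\sigma B^{H_1}+B^{H_2}$. Let $G_T$ be the closed linear span of $\{Z(t),\,t\le T\}$ in $L_2(\F_T,P_0)$. We abbreviate
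$$a=H_1-\tfrac12,\quad b=H_2-\tfrac12,\quad \rho=H_2-H_1,\quad \gamma=\gamma_{H_1},\quad\delta=\delta_{H_1}.$$
Put $g(t)=t^{-a}$ and $g_u=g\ind{[0,u]}$. Since $g>0$, the functions $g_u$, $u\le T$, span a dense subspace of $L_2[0,T]$.

As in \cite{M}, we pass to the transformed observations
$$X(t)=\int_0^tl_{H_1}(t,s)\,dZ(s)=\sigma X_1(t)+X_2(t),\qquad X_i(t)=\int_0^tl_{H_1}(t,s)\,dB^{H_i}(s).$$
By \eqref{transfer} and \eqref{molchan}, there are independent Wiener processes $W_1,W_2$ with
\begin{equation}\label{X}
X_1(t)=M^{H_1}(t)=\gamma\int_0^tg\,dW_1,\qquad X_2(t)=\int_0^tK(t,s)\,dW_2(s).
\end{equation}
Here $K(t,s)=0$ for $s\ge t$, while for $0<s<t$
\begin{equation}\label{K}
\begin{aligned}
K(t,s)&=\beta_{H_2}s^{-b}\int_s^t(t-u)^{-a}u^{\rho}(u-s)^{b-1}du\\
&=\beta_{H_2}s^{-b}\int_0^1\big[(t-s)(s+(t-s)z)\big]^{\rho}(1-z)^{-a}z^{b-1}dz .
\end{aligned}
\end{equation}
The integral equation of \cite{M}, written there for $\sigma=1$, is
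\begin{equation}\label{main}
\sigma^2\gamma^2h_T(u)u^{1-2H_1}+\int_0^Th_T(s)k(s,u)\,ds=\gamma^2u^{1-2H_1}
\end{equation}
for almost all $u\in[0,T]$, where
$$k(s,u)=\int_0^{s\wedge u}\partial_sK(s,v)\,\partial_uK(u,v)\,dv .$$
The form of $k$ suggests the operator
$$(Af)(t)=t^a\int_0^t\partial_tK(t,s)f(s)\,ds .$$

\begin{lemma}\label{l:A}
The operator $A$ is bounded on $L_2[0,T]$. Moreover, $A^*g_u=K(u,\cdot)$ for $u\le T$, and $AA^*$ is the integral operator with kernel $(su)^ak(s,u)$.
\end{lemma}

\begin{proof}
The square bracket in \eqref{K} is at most $t(t-s)$, and its logarithmic derivative in $t$ lies in $(0,\frac2{t-s}]$. Therefore
$$0<\partial_tK(t,s)\le\frac{2\rho}{t-s}K(t,s)\le Cs^{-b}t^\rho(t-s)^{\rho-1}.$$
Put $q(x)=(\partial_tK)(1,x)$. Since $K$ is homogeneous of degree $\rho-a$, the substitution $s=tx$ gives
\begin{equation}\label{dil}
(Af)(t)=t^\rho\int_0^1q(x)f(tx)\,dx,\qquad 0<q(x)\le Cx^{-b}(1-x)^{\rho-1}.
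\end{equation}
The function $t\mapsto f(tx)$ has norm at most $x^{-1/2}\|f\|$. By Minkowski's inequality,
$$\|Af\|\le CT^\rho\|f\|\int_0^1x^{-b-1/2}(1-x)^{\rho-1}dx,$$
and the integral is finite because $b<\frac12$ and $\rho>0$.

The adjoint is $(A^*f)(s)=\int_s^Tt^a\partial_tK(t,s)f(t)\,dt$. As $K(t,s)\to0$ for $t\downarrow s$, we get $A^*g_u=K(u,\cdot)$. The kernel of $AA^*$ is found by Fubini's theorem, which applies because $\partial_tK>0$ and $AA^*|f|<\infty$ almost everywhere.
\end{proof}

For $f\in L_2[0,T]$ we may now define
$$Jf=\sigma\gamma\int_0^Tf\,dW_1+\int_0^TA^*f\,dW_2 .$$
Then $Jg_u=X(u)$ by \eqref{X}, and
\begin{equation}\label{cov}
E_0[Jf\,J\varphi]=\pair{(\sigma^2\gamma^2I+AA^*)f,\varphi}.
\end{equation}
Thus $\int_0^Th\,dX=J(hg)$ for step functions $h$, and the integral extends by continuity to all $h$ with $hg\in L_2[0,T]$. The next lemma says that every element of $G_T$ is such an integral.

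\begin{lemma}\label{l:J}
The map $J$ is an isomorphism of $L_2[0,T]$ onto $G_T$. The processes $X$ and $Z$ generate the same $\sigma$-algebra on $[0,T]$, up to null sets.
\end{lemma}

\begin{proof}
By \eqref{cov}, $J$ is bounded and bounded below. So its range is closed, and it equals the closed span of the variables $Jg_u=X(u)$, $u\le T$. Both claims follow if this span is all of $G_T$. By \eqref{norm}, it suffices to show that the functions $l_{H_1}(u,\cdot)$, $u\le T$, span a dense subspace of $L_2[0,T]$. If $f$ is orthogonal to all of them, then Abel's computation gives
$$0=\int_0^t(t-u)^{a-1}\pair{l_{H_1}(u,\cdot),f}\,du=\mathrm B(a,1-a)\int_0^ts^{-a}f(s)\,ds$$
for every $t\le T$. Hence $f=0$.
\end{proof}

\begin{theorem}\label{t:eq}
For every $T>0$, equation \eqref{main} has exactly one solution $h_T$ such that $h_T(t)t^{1/2-H_1}\in L_2[0,T]$.
\end{theorem}

\begin{proof}
Multiply \eqref{main} by $u^a$. By Lemma \ref{l:A}, it becomes
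\begin{equation}\label{op}
(\sigma^2\gamma^2I+AA^*)(h_Tg)=\gamma^2g .
\end{equation}
The operator on the left is bounded, self-adjoint and at least $\sigma^2\gamma^2I$. Hence it is invertible.
\end{proof}

We turn to the likelihood.

\begin{theorem}\label{t:mle}
The process $N(t)=\sigma^{-1}E_0(X_1(t)\mid\F_t)$ is a square integrable Gaussian $\F_t$-martingale under $P_0$. For every $T>0$,
\begin{equation}\label{N}
N(T)=\int_0^Th_T\,dX,\qquad \pair N(T)=\gamma^2\int_0^Th_T(t)t^{1-2H_1}dt>0 .
\end{equation}
The likelihood and the MLE are
\begin{equation}\label{L}
L_T(\theta)=\exp\Big\{\theta\delta N(T)-\frac12\theta^2\delta^2\pair N(T)\Big\},\qquad
\widehat\theta_T=\frac{N(T)}{\delta\pair N(T)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $f=h_Tg$. By \eqref{cov}, \eqref{op} and \eqref{X}, for all $\varphi\in L_2[0,T]$,
$$E_0[Jf\,J\varphi]=\gamma^2\pair{g,\varphi}=\sigma^{-1}E_0[X_1(T)\,J\varphi].$$
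By Lemma \ref{l:J}, $Jf$ is therefore the orthogonal projection of $\sigma^{-1}X_1(T)$ onto $G_T$. All the variables are jointly Gaussian, so $Jf=N(T)$. Taking $\varphi=f$ gives $E_0N(T)^2=\gamma^2\pair{g,f}$, which is positive because $f\ne0$.

The projection property, the independence of the two noises and \eqref{repr} give
\begin{equation}\label{key}
\delta E_0\Big[N(T)\int_0^T\varphi\,dZ\Big]=\delta E_0\Big[M^{H_1}(T)\int_0^T\varphi\,dB^{H_1}\Big]=\int_0^T\varphi(t)\,dt .
\end{equation}
In particular, $\delta E_0[N(T)Z(t)]=t$ whenever $t\le T$. So for $S<T$ the increment $N(T)-N(S)$ is orthogonal to $G_S$, and hence independent of $\F_S$. Thus $N$ is a martingale with $\pair N(T)=E_0N(T)^2$, and \eqref{N} is proved.

Define $L_T(\theta)$ by \eqref{L}. For $\xi\in G_T$, the formula for the exponential moment of a Gaussian variable gives
\begin{equation}\label{tilt}
E_0\big[L_T(\theta)e^{\xi}\big]=\exp\Big\{\theta\delta E_0[N(T)\xi]+\frac12E_0\xi^2\Big\}.
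\end{equation}
Hence, under the probability measure $L_T(\theta)\,dP_0$, the family $G_T$ is Gaussian with unchanged covariances, and $\xi$ has mean $\theta\delta E_0[N(T)\xi]$. For $\xi=Z(t)$ this mean is $\theta t$. So this measure coincides with $P_\theta$ on $\F_T$. Maximizing the exponent of $L_T(\theta)$ gives $\widehat\theta_T$.
\end{proof}

The measures $P_\theta$ are thus equivalent on $\F_T$. Our integrals with respect to $Z$ and $X$ are limits in probability of linear combinations of the observations, so they have the same meaning under every $P_\theta$.

\begin{theorem}\label{t:law}
The estimator $\widehat\theta_T$ is unbiased. Under $P_\theta$, the error $\widehat\theta_T-\theta$ is normal with variance
$$V(T)=\frac1{\delta^2\pair N(T)}=\frac1{\delta^2\gamma^2\int_0^Th_T(t)t^{1-2H_1}dt}.$$
\end{theorem}

\begin{proof}
By \eqref{tilt}, under $P_\theta$ the variable $N(T)$ is normal with mean $\theta\delta\pair N(T)$ and variance $\pair N(T)$.
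\end{proof}

It remains to let $T\to\infty$. As usual, the almost sure statement refers to the modification of $T\mapsto\widehat\theta_T$ with continuous paths, whose existence is part of the proof.

\begin{theorem}\label{t:asy}
The estimator $\widehat\theta_T$ is strongly consistent, and
$$\lim_{T\to\infty}T^{2-2H_2}E_\theta(\widehat\theta_T-\theta)^2=\lambda:=\frac1{\delta_{H_2}\mathcal B_{H_2}}
=\frac{2H_2\Gamma(H_2+\frac12)\Gamma(3-2H_2)}{\Gamma(\frac32-H_2)}.$$
More precisely, there is a constant $C=C(H_1,H_2)$ such that for all $T>0$
\begin{equation}\label{rate}
\lambda\le T^{2-2H_2}V(T)\le\lambda+C\sigma^2T^{-2(H_2-H_1)}.
\end{equation}
\end{theorem}

\begin{proof}
The functional $\xi\mapsto\delta E_0[N(T)\xi]$ on $G_T$ has squared norm $1/V(T)$. We compute this norm on the dense subspace of integrals $\int_0^T\varphi\,dZ$, using \eqref{key}:
$$V(T)=\inf\Big\{E_0\Big(\int_0^T\varphi\,dZ\Big)^2:\ \varphi\in L_2[0,T],\ \int_0^T\varphi(t)\,dt=1\Big\}.$$
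Write $\varphi(t)=T^{-1}\psi(t/T)$. By \eqref{norm}, $\|\varphi\|_H^2=T^{2H-2}\|\psi\|_H^2$. Therefore
\begin{equation}\label{var}
T^{2-2H_2}V(T)=\inf_\psi\Big(\|\psi\|_{H_2}^2+\sigma^2T^{-2\rho}\|\psi\|_{H_1}^2\Big),
\end{equation}
where $\psi$ runs over the functions in $L_2[0,1]$ with integral $1$. For any such $\psi$, \eqref{repr}, \eqref{const} and the Cauchy--Schwarz inequality give $\|\psi\|_{H_2}^2\ge\lambda$. Equality holds for $\psi_0=l_{H_2}(1,\cdot)/\mathcal B_{H_2}$. This proves \eqref{rate} with $C=\|\psi_0\|_{H_1}^2$, which is finite by \eqref{norm}.

By \eqref{var}, $T^{2-2H_2}V(T)$ is nonincreasing and $T^{2-2H_1}V(T)$ is nondecreasing. So $V$, and with it $\pair N$, is continuous on $(0,\infty)$. Also $\pair N(T)\to\infty$ by \eqref{rate}. Under $P_\theta$, by \eqref{tilt}, the process $N-\theta\delta\pair N$ is centered Gaussian with covariance $\pair N(s\wedge t)$. Hence $(\widehat\theta_T-\theta)_{T>0}$ has the same finite-dimensional distributions as
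$$\frac{w(\pair N(T))}{\delta\pair N(T)},\quad T>0,$$
where $w$ is a Wiener process. It therefore has a continuous modification. This modification tends to $0$ almost surely, because $w(t)/t\to0$ almost surely as $t\to\infty$.
\end{proof}

\begin{remark}\label{r:const}
For $\sigma=1$, Theorems \ref{t:eq}--\ref{t:asy} and Lemma \ref{l:first} below contain Theorems 2.3--2.6 of \cite{M}, with three corrections to the constants printed in its arXiv version. The factor $\frac32-H$ in the closed form of $\gamma_H^2$ should be $2-2H$. The denominator of $\delta_{H_1}$ should contain $\gamma_{H_1}^2$ rather than $\gamma_{H_1}$. Both facts follow from \eqref{const}, and they agree with the normalized formulas in \cite[Remark 2]{MRS}. Finally, the factor $\delta^2\gamma^2$ is missing from the denominators of the two variance formulas.
\end{remark}

\begin{remark}
The martingale $N$ goes back to \cite{CCK}. The process $X$, its Abel inversion and equation \eqref{main} are taken from \cite{M}. The nonnegativity of the integral operator is also noted in \cite{M}, where it is used only for the asymptotics. For $H_1=\frac12$, solvability is deduced from nonnegativity in \cite[Section 4.3]{MRS}. The use of Minkowski's inequality in Lemma \ref{l:A} is the classical argument for homogeneous kernels \cite[Chapter IX]{HLP}, and \eqref{tilt} is the Cameron--Martin formula. The minimum variance property of the Gaussian MLE is classical \cite{G}. The weight $\psi_0$ gives the MLE for a single fBm \cite{NVV}, and in discrete time the principle that the longest memory determines the asymptotic variance is due to Adenstedt \cite{Ad}. The continuity of $h_T$, shown in \cite{MV}, is not part of the theorems of \cite{M}; we neither use nor reprove it.
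\end{remark}

\section{Appendix}

In \cite{M} the limit $\lambda$ is expressed through the solution of an equation of the first kind. Section 2 did not need this equation, and we now recover that expression. Here $T=1$.

\begin{lemma}\label{l:first}
The equation
$$\int_0^1h(s)(su)^{H_1-1/2}k(s,u)\,ds=\gamma^2u^{1/2-H_1},$$
that is, $AA^*h=\gamma^2g$, has exactly one solution $h_0\in L_2[0,1]$. It satisfies
$$\lambda=\frac1{\delta^2\gamma^2\int_0^1h_0(u)u^{1/2-H_1}du}.$$
\end{lemma}

\begin{proof}
Put $c=\delta_{H_2}/\delta$. By Lemma \ref{l:J}, there is $h_0\in L_2[0,1]$ with $Jh_0=c\int_0^1l_{H_2}(1,s)\,dZ(s)$. Each side is the sum of an integral with respect to $W_1$ and an integral with respect to $W_2$. By independence, the corresponding terms coincide:
$$\gamma h_0=cK_{H_1}^*l_{H_2}(1,\cdot),\qquad \int_0^1A^*h_0\,dW_2=cM^{H_2}(1).$$
Take the covariance of the second identity with $X_2(u)=\int_0^1A^*g_u\,dW_2$. By \eqref{repr} and \eqref{const},
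$$\pair{AA^*h_0,g_u}=cE_0\big[M^{H_2}(1)X_2(u)\big]=\delta^{-1}\mathcal B_{H_1}u^{2-2H_1}=\gamma^2\pair{g,g_u}$$
for all $u\le1$. Hence $AA^*h_0=\gamma^2g$, and
$$\delta^2\gamma^2\pair{g,h_0}=\delta^2\|A^*h_0\|^2=\delta_{H_2}^2E_0M^{H_2}(1)^2=\delta_{H_2}\mathcal B_{H_2}=1/\lambda .$$

For uniqueness, suppose that $AA^*h=0$. Then $A^*h=0$, so $h$ is orthogonal to the range of $A$. By \eqref{dil}, $A$ maps $t^n$ to a positive multiple of $t^{n+\rho}$. Thus $t^\rho h(t)$ is orthogonal to all polynomials, and $h=0$.
\end{proof}

\begin{thebibliography}{20}

\bibitem{Ad} R. K. Adenstedt, On large-sample estimation for the mean of a stationary random sequence. Ann. Statist. \textbf{2} (1974), 1095--1107.

\bibitem{CCK} C. Cai, P. Chigansky, M. Kleptsyna, Mixed fractional Brownian motion: the filtering perspective. arXiv:1208.6253v3 (2013). Revised as: Mixed Gaussian processes: a filtering approach. Ann. Probab. \textbf{44} (2016), 3032--3075.

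\bibitem{G} U. Grenander, Stochastic processes and statistical inference. Ark. Mat. \textbf{1} (1950), 195--277.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, G. P\'olya, Inequalities, 2nd ed. Cambridge University Press, 1952.

\bibitem{M} Yu. Mishura, Maximum likelihood drift estimation for the mixing of two fractional Brownian motions. arXiv:1506.04731 (2015).

\bibitem{MRS} Yu. Mishura, K. Ralchenko, S. Shklyar, Parameter estimation for Gaussian processes with application to the model with two independent fractional Brownian motions. arXiv:1808.08417 (2018).

\bibitem{MRY} Yu. Mishura, K. Ralchenko, M. Yakovliev, Drift parameter estimation in the double mixed fractional Brownian model via solutions of Fredholm equations with singular kernels. arXiv:2603.05244 (2026).

\bibitem{MV} Yu. Mishura, I. Voronov, Construction of maximum likelihood estimator in the mixed fractional--fractional Brownian motion model with double long-range dependence. Mod. Stoch. Theory Appl. \textbf{2} (2015), 147--164.

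\bibitem{NVV} I. Norros, E. Valkeila, J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. Bernoulli \textbf{5} (1999), 571--587.

\bibitem{Nu} D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed. Springer, 2006.

\end{thebibliography}
\end{document}
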